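# A Short Proof of the Cut-Query Bound for Spanning Forests in Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakrabarty and Liao (2023) showed that a spanning forest of a hidden graph with non-negative weights can be found in randomized polynomial time with $O(n\log\log n(\log\log\log n)^2)$ CUT queries. Their proof, like the later $O(n)$ bound of Liao and Chakrabarty (2024), rests on a theorem about reconstructing weighted graphs. We give a short proof that uses no outside result. A random partition leaves almost every vertex with a single neighbor to identify, and an elementary coin-weighing scheme reads the names of these neighbors in bulk. This gives a zero-error algorithm with $O(n\log\log n)$ expected queries. One further short lemma recovers the $O(n)$ bound.

**Keywords:** Cut Queries, Spanning Forests, Coin Weighing.

## 1. Introduction

Suppose we know the $n$ vertices of an undirected graph $G=(V,E,w)$, but not its edges or their non-negative real weights. A CUT query on $S\subseteq V$ reveals the total weight between $S$ and $V\setminus S$. Pairs of weight zero are invisible to such queries and count as non-edges. How many queries does it take to find a spanning tree of every component of $G$?

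Binary search finds one edge with $O(\log n)$ queries, and so a spanning forest with $O(n\log n)$. The main theorem of Chakrabarty and Liao (2023) improves this to $O(n\log\log n(\log\log\log n)^2)$, by a polynomial time algorithm that succeeds with probability $2/3$. We prove that theorem from first principles, in a slightly stronger form.

**Theorem 1** *A spanning forest of an undirected graph with non-negative weights can be found by a zero-error algorithm with $O(n\log\log n)$ expected* CUT *queries. It can also be found with probability at least $2/3$ by a polynomial time algorithm that makes $O(n\log\log n)$* CUT *queries in the worst case.*

### 1.1. Technical Overview

Borůvka's strategy reduces the problem to one task: given disjoint sets $R$ and $B$, find a neighbor in $B$ for each $r\in R$. We use two subroutines.

1. **Isolating.** Order $B$ at random, and cut the order at positions that grow by a factor of about $1+1/\log^2 n$. There are only $O(\log^3 n)$ parts, so $r$ finds the first part containing a neighbor with $O(\log\log n)$ queries. Except with probability $1/\log^2 n$, that part contains exactly one neighbor of $r$.

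2. **Weighing.** Suppose this neighbor is unique and the edge has weight $a_r$. The weight from $r$ to the vertices of the part whose name has $j$th bit $1$ is then $0$ or $a_r$, and it reveals the neighbor's $j$th bit. Coin weighing settles $\Omega(\log n)$ such two-way choices per query, so a whole name costs $O(1)$ amortized queries.

A vertex with several neighbors in its part costs $O(\log^2 n)$ extra queries, which is $O(1)$ in expectation.

The fine spacing in the first subroutine is what shortens the proof. Earlier proofs sample at rates that are powers of $2$. A constant fraction of the vertices may then see several neighbors, and those proofs call a general reconstruction algorithm to handle them. Here such vertices are rare enough for brute force.

### 1.2. Related Works

Apers et al. (2022) found spanning forests of unweighted graphs with $O(n)$ expected queries. Our outer loop, with its representatives and random coloring, is theirs. Chakrabarty and Liao (2023) handled weights by combining the support estimation of Stockmeyer (1983) with the graph reconstruction algorithm of Bshouty and Mazzawi (2012).

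The closest work, and the simplest earlier proof we know, is Liao and Chakrabarty (2024). They avoid degree estimation by letting each vertex stop at the first of a sequence of growing samples that contains a neighbor, an idea we also use. They obtain $O(n)$ expected queries, a result since used as a black box for hypergraphs (Chakrabarty and Liao, 2026). Their polynomial time algorithm invokes the randomized reconstruction theorem of Choi (2013), which they extend to an unknown number of edges. They also bound the number of sampled edges, sum non-linear reconstruction costs, abort phases that exceed a budget, and finish with a separate DFS-style algorithm. None of these steps is needed below.

Our tools have well-known sources. The queries in Lemma 3 follow the detecting matrices of Lindström (1971) and Bshouty (2009). Using such a matrix to guess real weights, and then checking and correcting the guess, is due to Bshouty and Mazzawi (2012); see also Kim (2012). Lemma 3 is a bare version of that idea, proved here in full. Binary search over sampling scales goes back to Stockmeyer (1983). Isolating an edge and then reading its name is standard in graph sketching (Ahn et al., 2012; Kapron et al., 2013). Our contribution is the observation that fine isolation lets these elementary tools do the whole job.

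### 1.3. Notations and Observations

Logarithms are to base $2$. Assume $n\ge4$, put $\ell=\lceil\log n\rceil$, and give the vertices distinct $\ell$-bit *names*. As usual, running times count exact arithmetic operations and comparisons on query answers.

For disjoint $S,T\subseteq V$, the total weight between them is
$$w(S,T)=\tfrac12\big(\mathsf{CUT}(S)+\mathsf{CUT}(T)-\mathsf{CUT}(S\cup T)\big).$$
At the loss of a factor $3$, we count an evaluation of $w(S,T)$ as one query. Since weights are non-negative, $w(r,T)>0$ exactly when the vertex $r$ has a neighbor in $T$.

**Proposition 2** *Let $r\notin B$ have a neighbor in $B$, and let $B_1,\dots,B_q$ partition $B$. The first part containing a neighbor of $r$ can be found with $\lceil\log q\rceil$ queries. In particular, $\ell$ queries suffice to find a neighbor.*

**Proof** Binary search for the least $i$ with $w(r,B_1\cup\dots\cup B_i)>0$. For the second claim, take the parts to be singletons. ■

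## 2. Subroutines

The first subroutine weighs $k$ *coins*. Coin $c$ has an unknown weight $x_c\in[0,a_c]$, where $a_c>0$ is known. A *sum query* returns the total weight of a chosen set of coins. Call $c$ *fractional* if $0<x_c<a_c$.

**Lemma 3 (Weighing)** *For every integer $m\ge1$, a deterministic algorithm finds all $k$ weights in time $\mathrm{poly}(k,2^m)$ with at most*
$$6k/m+3\cdot2^m+mf$$
*sum queries, where $f$ is the (unknown) number of fractional coins.*

**Proof** Split the coins into $\lceil k/(m2^{m-1})\rceil$ batches of size at most $m2^{m-1}$. It suffices to handle one batch with $3\cdot2^m$ queries, plus $m$ for each of its fractional coins.

*Queries.* Since $\sum_{A\subseteq[m]}|A|=m2^{m-1}$, we can divide the batch into groups $K_A$, one for each $A\subseteq[m]$, with $|K_A|\le|A|$. Sort each group by non-decreasing $a_c$. If $c$ is the $j$th coin of $K_A$, give it a family $\mathcal F_c$ of exactly $2^{j-1}$ even-size subsets of $A$. This is possible because $A$ has $2^{|A|-1}$ such subsets. For each $Q\subseteq[m]$, query
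$$y_Q=\sum_{A'\subseteq[m]}\ \sum_{c\in K_{A'}:\ Q\cap A'\in\mathcal F_c}x_c .$$

*Separating a group.* We determine the non-empty groups in order of decreasing $|A|$. To treat $K_A$, consider what a coin $c\in K_{A'}$ contributes to $\sum_{Q\subseteq A}(-1)^{|Q|}y_Q$.

- If $A\not\subseteq A'$, it contributes $0$. Indeed, toggling a fixed element of $A\setminus A'$ in $Q$ flips the sign and preserves $Q\cap A'$.
- If $A\subsetneq A'$, then $x_c$ is already known, and we subtract its contribution.
- If $A=A'$, it contributes $|\mathcal F_c|\,x_c$, since all sets in $\mathcal F_c$ have even size.

Numbering the coins of $K_A$ as $1,\dots,s$ in sorted order, we thus learn $z=\sum_{j=1}^s2^{j-1}x_j$.

*Guessing.* For $j=s,\dots,1$, do the following. If $z\ge2^{j-1}a_j$, guess $x_j=a_j$ and subtract $2^{j-1}a_j$ from $z$. Otherwise guess $x_j=0$. The sorting gives $\sum_{i<j}2^{i-1}a_i<2^{j-1}a_j$, so all guesses are right if $K_A$ has no fractional coin.

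*Checking.* Query the set of coins guessed to be $0$, and then the rest of $K_A$. Since $0\le x_j\le a_j$, both totals match the guessed totals if and only if every guess is right. On a mismatch, query the at most $m$ coins of $K_A$ one at a time, and charge these queries to a fractional coin of $K_A$. In either case the weights in $K_A$ are now known exactly.

The uncharged queries are the $2^m$ values $y_Q$ and two checks for each of at most $2^m$ groups. ■

The second subroutine makes no queries.

**Lemma 4 (Isolating)** *Given a non-empty $B\subseteq V$, one can sample in polynomial time a partition $B_1,\dots,B_q$ of $B$, with $q=O(\ell^3)$, such that the following holds. For each fixed non-empty $N\subseteq B$, the first part that meets $N$ contains more than one element of $N$ with probability at most $1/\ell^2$.*

**Proof** Let $\varepsilon=1/\ell^2$, $p_1=1$ and $p_{i+1}=\lceil(1+\varepsilon)p_i\rceil$. Order $B$ uniformly at random, and let $B_i$ consist of the elements with positions in $[p_i,p_{i+1})$. The number of non-empty parts is at most $1+\log_{1+\varepsilon}n=O(\ell^3)$.

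We may assume $|N|\ge2$. Condition on the position $s$ of the second element of $N$, and say $p_i\le s<p_{i+1}$. As $s$ is an integer, $s-p_i<\varepsilon p_i$. The position of the first element of $N$ is uniform on $\{1,\dots,s-1\}$, so the two share a part with probability $(s-p_i)/(s-1)$. This is $0$ if $s=p_i$, and at most $\varepsilon p_i/p_i=\varepsilon$ otherwise. ■

## 3. Main Algorithm

We first combine the subroutines to find many edges at once. For $j\in[\ell]$, let $B_{ij}$ be the set of vertices in $B_i$ whose name has $j$th bit $1$.

**Algorithm 1** FindNeighbors

*Input:* Disjoint non-empty sets $R,B$ such that every $r\in R$ has a neighbor in $B$.
*Output:* One such neighbor for each $r\in R$.

1. Sample $B_1,\dots,B_q$ by Lemma 4.
2. For each $r\in R$, find the first part containing a neighbor of $r$ by Proposition 2. Let $R_i$ be the set of vertices for which this part is $B_i$.
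3. For each $i$ and each $r\in R_i$, query $a_r=w(r,B_i)$.
4. For each $i$ and $j$, learn the weights $x_r=w(r,B_{ij})$ of the coins $r\in R_i$ by Lemma 3, with $m=\lceil\ell/2\rceil$.
5. For each $i$ and each $r\in R_i$, form the string whose $j$th bit is $1$ exactly when $w(r,B_{ij})>0$. If it names a vertex $b\in B$ and a query confirms $w(r,b)>0$, output $b$ for $r$. Otherwise find a neighbor of $r$ by Proposition 2.

**Lemma 5** *Algorithm 1 is always correct and runs in polynomial time. Step 2 makes $O(|R|\log\ell)$ queries. The other steps make $O(|R|+\sqrt n\,\ell^4)$ queries in expectation.*

**Proof** Lemma 3 applies in Step 4: we have $a_r>0$ and $0\le x_r\le a_r$, and the sum query on $S\subseteq R_i$ is $w(S,B_{ij})$. The time is polynomial because $2^m\le2\sqrt n$. Step 5 outputs only true neighbors. The bound for Step 2 follows from $q=O(\ell^3)$.

Call $r\in R_i$ *bad* if it has more than one neighbor in $B_i$. Let $f_i$ count the bad vertices of $R_i$, and let $f=\sum_if_i$. Applying Lemma 4 to each vertex's neighborhood in $B$ gives $\mathbf E[f]\le|R|/\ell^2$.

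Suppose $r\in R_i$ is not bad, and let $b$ be its neighbor in $B_i$. Then $w(r,B_{ij})$ is $a_r$ or $0$ according as the $j$th bit of $b$'s name is $1$ or $0$. So $r$ is never a fractional coin, and its string in Step 5 names $b$. Hence Steps 3 and 5 together make at most $2|R|+\ell f$ queries, and Step 4 makes at most
$$\ell\sum_{i=1}^q\Big(\frac{6|R_i|}{m}+3\cdot2^m+mf_i\Big)\le12|R|+6q\ell\sqrt n+\ell^2f .$$
Taking expectations finishes the proof. ■

It remains to run the Borůvka loop of Apers et al. (2022).

**Algorithm 2** SpanningForest

Start with $F=\emptyset$ and all vertices *active*. Repeat the following phase.

1. In each component $C$ of $(V,F)$, query $w(v,V\setminus C)$ for the active vertices $v\in C$ in turn. If the answer is $0$, make $v$ inactive. At the first positive answer, make $v$ the *representative* of $C$ for this phase and move to the next component.
2. If there are no representatives, return $F$.
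3. Color each component red or blue, uniformly and independently. Let $B$ be the set of blue vertices, and let $R$ be the set of red representatives $r$ with $w(r,B)>0$.
4. If $R\neq\emptyset$, run FindNeighbors$(R,B)$ and add the $|R|$ edges found to $F$.

**Proof of Theorem 1**

*Correctness.* Call a component of $(V,F)$ *open* if an edge of $G$ leaves it. Components only grow, so an inactive vertex never again has a neighbor outside its component. Thus exactly the open components receive representatives. Each new edge joins a red component to a blue one, and each red component receives at most one new edge, so $F$ remains a forest. It is returned only when no component is open, and it is then a spanning forest of $G$.

*Progress.* Let $t_h$ be the number of open components after $h$ phases, with $t_h=0$ after termination. Fix a representative and one of its neighbors outside its component. With probability $1/4$ the first is red and the second is blue, which puts the representative in $R$. The new edges merge the $t_h$ open components into $t_h-|R|$ components and touch no others. Hence $\mathbf E[t_{h+1}]\le\frac34\mathbf E[t_h]$, and so $\mathbf E[t_h]\le(3/4)^hn$. It follows that
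$$\sum_{h\ge0}\mathbf E[t_h]\le4n,\qquad \sum_{h\ge0}\mathbf{Pr}[t_h>0]\le\sum_{h\ge0}\min\{1,(3/4)^hn\}=O(\ell).$$

*Queries.* At most $n$ queries in the whole run make a vertex inactive. Apart from these, a phase with $t$ open components makes at most $2t$ queries in Steps 1 and 3. If $t>0$, it makes a further $O(t\log\ell+\sqrt n\,\ell^4)$ expected queries in Step 4, by Lemma 5. The expected total is therefore at most
$$T(n)=O(n\log\ell+\sqrt n\,\ell^5)=O(n\log\log n).$$

*Worst case.* Stop the algorithm if it is about to exceed $4T(n)$ queries. By Markov's inequality, it finishes with probability at least $3/4$. Each phase takes polynomial time and each phase but the last makes a query, so the stopped algorithm runs in polynomial time. (If only fair coins are available, draw the random orders by rejection sampling with polynomially many attempts. This adds an exponentially small failure probability.) ■

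## 4. Concluding Thoughts

Only Step 2 of Algorithm 1 costs more than $O(n)$ expected queries over the whole run. Appendix A replaces that step by a second use of Lemma 3. This gives a self-contained proof of the $O(n)$ bound of Liao and Chakrabarty (2024) as well.

Isolation depends on randomness, so our argument gives no improvement for deterministic algorithms.

## Appendix A. Removing the $\log\log n$ Factor

Theorem 1 does not depend on this appendix. Bounds like the next one are known (Choi, 2013), and the idea of random halving is due to Choi and Kim, as described in Kim (2012). We derive the bound directly from Lemma 3.

**Lemma 6** *Given disjoint $S,U\subseteq V$, the set $D=\{r\in S:w(r,U)>0\}$ can be found with zero error, in polynomial time, with $O(d+\sqrt n\,\ell)$ expected queries. Here $d=|D|$ need not be known.*

**Proof** Query $w(S,U)$, and stop if it is $0$. Give the vertices of $S$ distinct $\ell$-bit labels uniformly at random. A *$j$-cell* is the set of vertices in $S$ whose labels begin with a given $j$-bit string. It is *occupied* if it meets $D$.

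At stage $j=0,\dots,\ell-1$ we know the occupied $j$-cells $C$ and their weights $a_C=w(C,U)>0$. Let $k$ be their number. Treat them as coins with $x_C=w(C^0,U)$, where $C^0\subseteq C$ consists of the vertices whose next bit is $0$. The cells are disjoint, so a sum query costs one query. Apply Lemma 3 with
$$m=\min\{\lceil\ell/2\rceil,\lceil\rho\rceil\},\qquad\text{where }\rho=(2^j/k)^{1/3}\ge1 .$$
The values $x_C$ and $a_C-x_C$ give the occupied $(j+1)$-cells and their weights. At the end, the occupied $\ell$-cells are the singletons of $D$.

If stage $j$ has $f$ fractional coins, it costs $O(d/\ell+\sqrt n+k/\rho+\rho f)$ queries. We have $f\le k\le\min\{2^j,d\}$. Each fractional cell contains two elements of $D$, and a given pair shares a $j$-cell with probability at most $2^{-j}$. Hence $\mathbf E[f]\le d^22^{-j}$. Now
$$k/\rho=k^{4/3}2^{-j/3}\qquad\text{and}\qquad\rho f\le2^{j/3}f^{2/3}.$$
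Both quantities are at most $2^j$. Both also have expectation at most $d^{4/3}2^{-j/3}$, the second by Jensen's inequality. Use the first bound when $2^j\le d$ and the second when $2^j>d$. This gives two geometric series, each with sum $O(d)$. The remaining terms sum to $O(d+\sqrt n\,\ell)$ over the $\ell$ stages. ■

Now implement Step 2 of Algorithm 1 as follows. For $i=1,\dots,q$, obtain $R_i$ by applying Lemma 6 with $S=R\setminus(R_1\cup\dots\cup R_{i-1})$ and $U=B_i$. The expected cost is
$$O(|R|+q\sqrt n\,\ell)=O(|R|+\sqrt n\,\ell^4).$$
The proof of Theorem 1 then gives $T(n)=O(n+\sqrt n\,\ell^5)=O(n)$.
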